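\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\tP}{\widetilde P}
\newcommand{\hP}{\widehat P}
\newcommand{\calF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Range}{Range}

\title{\bf The Resolution Limit of Subspace Clustering\\
in the Diverse Multiplex Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the DIverse MultiPLEx (DIMPLE) model, $L$ stochastic block models on $n$ common nodes fall into
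groups. Layers in a group share their communities, but not their connection probabilities. Noroozi
and Pensky (2022) proposed to find the groups by subspace clustering of low-rank approximations of
the layers. We determine how far this approach can go. Layers of one group can be orthogonal. As a
result, their strong consistency theorem fails as stated, and in sparse networks no subspace
clustering of the raw adjacency matrices is strongly consistent over the model. After low-rank
approximation, however, the Bernoulli noise itself marks the groups. We prove that single linkage
on the Gram matrix of the approximations is strongly consistent, with no self-representation
assumption, even in cases where the noiseless Gram matrix does not identify the groups. At edge
density $\rho_n$, it tolerates errors of order $\sqrt{\log L}/(n\sqrt{\rho_n})$ in the entries of
the Gram matrix. A lower bound shows that no procedure tolerates errors of a larger order. For the
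networks in the lower bound we find the exact constant, and single linkage attains it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many data sets consist of several networks on one set of nodes, such as the trade networks of
different commodities or the brain networks of different people. The layers of such a multiplex
network need not have the same communities, so one has to decide which layers belong together
before pooling them. The DIMPLE model of Pensky and Wang \cite{PW} formalizes this task. Each
layer follows a Stochastic Block Model (SBM) with $K$ communities. The layers form $M$ groups,
each with its own partition of the nodes, and the block probabilities are free to change from
layer to layer.

Noroozi and Pensky \cite{NP} observed that the vectorized probability matrices of one group lie in
a subspace of low dimension. They center each adjacency matrix, truncate it to rank $K-1$, and
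apply Sparse Subspace Clustering (SSC, \cite{EV}) to the resulting vectors. SSC uses these vectors
only through their Gram matrix. So does every other method that is invariant under orthogonal
transformations of the ambient space, such as low-rank representation or thresholding of inner
products \cite{HB}. Hence, the limits of the approach are set by the information in the Gram
matrix.

In the present paper we find those limits. For every $K\ge3$, two layers with the same communities
and well conditioned block matrices can be orthogonal, just like layers from different groups.
This has the following consequences.

First, the algorithm of \cite{NP} is not strongly consistent under the assumptions stated there
(Proposition~\ref{prop:NP}). Second, the defect is shared by all methods that treat the raw layers
as unstructured vectors. For any number of layers, there are sparse DIMPLE networks in which the
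edge overlaps of all orders do not reveal the groups (Theorem~\ref{th:raw}).

Third, the rank truncation of \cite{NP} removes this obstruction, and not because it reduces the
noise. The part of the noise that survives truncation lies in a subspace specific to the group. It
perturbs inner products within a group much more than inner products between groups. We show that
this suffices for exact recovery of the groups (Theorem~\ref{th:upper}). The information appears
at the scale
\begin{equation}\label{eq:tau}
\tau_n=\frac{\sqrt{\log L}}{n\sqrt{\rho_n}},
\end{equation}
which is smaller than the error bound $(n\rho_n)^{-1/2}$ used in \cite{NP} by a factor of
$\sqrt{n/\log L}$. Finally, any strongly consistent procedure has to read the Gram matrix at this
scale (Theorem~\ref{th:lower}). Theorems~\ref{th:upper} and~\ref{th:lower} rest on an expansion of
the Gram matrix with error $o(\tau_n)$, valid as soon as $n\rho_n/\log n\to\infty$.

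Section~\ref{sec:model} describes the model and earlier work. Section~\ref{sec:methods} defines
the procedures, Section~\ref{sec:theory} states the assumptions and the results, and
Section~\ref{sec:discussion} discusses their scope. The proofs are in Appendix~\ref{sec:proofs}.

\section{The DIMPLE model}
\label{sec:model}

\subsection{Review of the model}

The group labels $c(l)\in[M]$ of the layers $l\in[L]$ are i.i.d.\ with probabilities
$\varpi_1,\dots,\varpi_M$. Independently of them, the community labels $z_i^{(m)}$, $i\in[n]$,
$m\in[M]$, are i.i.d.\ with probabilities $\pi_1,\dots,\pi_K$. Let
$Z^{(m)}\in\{0,1\}^{n\times K}$ be the corresponding membership matrices. For deterministic
symmetric matrices $B^{(l)}\in[0,1]^{K\times K}$, set
\[
P^{(l)}=Z^{(m)}B^{(l)}(Z^{(m)})^T,\qquad m=c(l).
\]
Given the labels, the adjacency matrices $A^{(l)}$ are symmetric, have zero diagonals, and have
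independent entries $A^{(l)}_{ij}\sim{\rm Bernoulli}(P^{(l)}_{ij})$, $i<j$. We write $\hat c=c$ if
the two functions define the same partition of $[L]$. An estimator is \emph{strongly consistent}
if $\PP(\hat c=c)\to1$ as $n\to\infty$.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm,
$\|\cdot\|_\infty$ for the largest absolute entry, and $\ip XY={\rm Tr}(X^TY)$. The best rank $k$
approximation of $X$ is $\Pi_k(X)$, with ties resolved by a fixed rule. Let
$H_k=I_k-k^{-1}\one\one^T$ and $H=H_n$. Define
\[
\tP^{(l)}=HP^{(l)}H,\quad \hP^{(l)}=\Pi_{K-1}(HA^{(l)}H),\quad
x_l=\frac{\vect(\tP^{(l)})}{\|\tP^{(l)}\|_F},\quad
y_l=\frac{\vect(\hP^{(l)})}{\|\hP^{(l)}\|_F}.
\]
The matrix with columns $y_l$ is $Y$, and $\Gamma=Y^TY$ is its Gram matrix. The orthogonal
projection onto $\Range(HZ^{(m)})$ is $Q_m$.

\subsection{Review of the existing results}
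\label{sec:review}

The algorithm of \cite{NP} minimizes $\|y_l-Yw\|^2+2\lambda\|w\|_1$ subject to $w_l=0$, and joins
$l$ to the support of the minimizer. If the resulting graph has more than $M$ components
$V_1,V_2,\dots$, they are merged by spectral clustering of the matrix
\begin{equation}\label{eq:G}
\widehat G_{ab}=I\Big(|V_a|^{-1/2}|V_b|^{-1/2}\sum_{l\in V_a,\,l'\in V_b}|\Gamma_{ll'}|>T\Big).
\end{equation}
The analysis assumes \emph{self-representation}: each $x_l$ is a linear combination of the other
vectors of its group, with coefficients bounded in $\ell_1$. Theorem~1 of \cite{NP} states that no
edge joins different groups, and Theorem~2 states strong consistency. (Numbering refers to the
arXiv version.)

That SSC may split a subspace was shown by Nasihatkon and Hartley \cite{NH}. The work closest to
our lower bounds is that of Wang, Wang and Singh \cite{WWS}. They use adversarial noise to turn
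the points of a subspace into orthogonal pairs, which no merging rule can reunite. Our examples
use the same obstruction. Here it has to be realized by networks with random communities and
Bernoulli noise, and the main question is what this randomness gives away.

The groups can also be found by methods that exploit the matrix structure of the layers. Pensky
and Wang \cite{PW} compare their eigenspaces, and Pensky \cite{P25} handles much sparser networks
by a tensor method. Lower bounds for related multilayer models appear in \cite{LLX,LZZ}. Those
bounds concern weak signals. Ours hold however strong the signal in each layer is, and concern the
information lost by treating the layers as vectors.

\section{Between-Layer Clustering Procedures}
\label{sec:methods}

\subsection{Procedures based on the Gram matrix}

Our upper bound is attained by Algorithm~\ref{alg:SL}, which has no tuning parameters.

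\begin{algorithm}[h]
\caption{Single linkage of the truncated layers}
\label{alg:SL}
{\bf Input:} Layers $A^{(1)},\dots,A^{(L)}$; the numbers $K$ and $M$.\\
{\bf Output:} A partition $\hat c$ of the layers.\\
{\bf Steps:}\\
{\bf 1:} Compute the vectors $y_l$ and their Gram matrix $\Gamma$.\\
{\bf 2:} Starting from the empty graph on $[L]$, add the edges $\{l,l'\}$ in decreasing order of
$|\Gamma_{ll'}|$ until $M$ components remain. Return these components.
\end{algorithm}

The heuristic behind it is as follows. Let $W=H(A^{(l)}-P^{(l)})H$ and $Q=Q_{c(l)}$. To first
order, $\hP^{(l)}-\tP^{(l)}=QW+WQ-QWQ$. If $c(l')=c(l)$, the inner product of this matrix with
$\tP^{(l')}$ equals $\ip W{\tP^{(l')}}$. Otherwise $Q\tP^{(l')}$ is nearly zero, and so is the
inner product. Thus, a layer picks up noise mainly from its own group.

To measure how finely a procedure has to read $\Gamma$, we use the following notion.

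\begin{definition}
A map $\hat c$ from symmetric $L\times L$ matrices to partitions of $[L]$ \emph{succeeds with
tolerance $\delta$} if $\hat c(\Gamma')=c$ for every $\Gamma'$ with
$\|\Gamma'-\Gamma\|_\infty\le\delta$.
\end{definition}

\subsection{Procedures based on edge overlaps}

Each pair of nodes $i<j$ has a pattern $(A^{(1)}_{ij},\dots,A^{(L)}_{ij})\in\{0,1\}^L$, called a
multilink in \cite{Bi}. The \emph{overlap table} records the number of pairs with each pattern. It
determines the vectorized adjacency matrices up to a common permutation of their coordinates. In
particular, it determines their Gram matrix, correlations, Hamming and Jaccard distances and
mutual informations. Every orthogonally invariant method applied to the raw layers is a function
of this table.

\section{Theoretical guarantees}
\label{sec:theory}

\subsection{Assumptions}

\noindent{\bf A1.} The numbers $K\ge2$, $M\ge2$, $\pi_k>0$ and $\varpi_m>0$ do not depend on $n$.

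\smallskip
\noindent{\bf A2.} $B^{(l)}=\rho_nB_0^{(l)}$, where the entries of $B_0^{(l)}$ lie in a fixed
interval $[\underline C,\bar C]\subset(0,\infty)$ and $\bar C\rho_n\le3/4$.

\smallskip
\noindent{\bf A3.} The $(K-1)$-th singular value of $H_KB_0^{(l)}H_K$ is at least a constant
$C_\sigma>0$.

\smallskip
\noindent{\bf A4.} $n\rho_n/\log n\to\infty$, $L\to\infty$, and $L\le n^{C_L}$ for a constant $C_L$.

\medskip
We assume no self-representation, and no other relation between the matrices $B^{(l)}$. Apart from
this and the fixed $K$ and $M$, our assumptions differ from those of \cite{NP} in three ways.
Assumption {\bf A2} makes every edge random, which is needed for an argument driven by noise.
Assumption {\bf A3} concerns the centered block matrix rather than $B_0^{(l)}$ itself. Some such
change is unavoidable, since the well conditioned matrix with rows $(3,2)$ and $(2,1)$ gives
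$\tP^{(l)}=0$. Assumption {\bf A4} is slightly stronger than $n\rho_n\ge C\log n$.

\subsection{Between-layer clustering precision guarantees}

\begin{theorem}\label{th:upper}
Let {\bf A1}--{\bf A4} hold. There is $c_1>0$, depending only on the constants in those
assumptions, for which the following statements hold uniformly in the matrices $B^{(l)}$.
\begin{itemize}
\item[(a)] $\max\{|\Gamma_{ll'}|:c(l)\ne c(l')\}=O_P(1/n)=o_P(\tau_n)$.
\item[(b)] With probability tending to one, each group is connected in the graph whose edges are
the pairs with $|\Gamma_{ll'}|\ge c_1\tau_n$.
\end{itemize}
Consequently, Algorithm~\ref{alg:SL} is strongly consistent, and its Step~2 succeeds with
tolerance $c_1\tau_n/3$ with probability tending to one. The same is true for deterministic
communities of sizes at least $n\pi_k/2$, provided that $\|Q_mQ_{m'}\|^2=O(1/n)$ for $m\ne m'$.
\end{theorem}

\subsection{Lower bounds}
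\label{sec:lower}

All our examples have the same form. Let $\pi_k=1/K$, $\varpi_m=1/M$ and $\rho_n\le1/4$, and label
the communities by the cyclic group $\ZZ_K$. View functions on $\ZZ_K$ as random variables under
the uniform law, and write $\bar f=f-\EE f$. Call $f,g:\ZZ_K\to[1,2]$ an \emph{orthogonal pair} if
$\Cov(f,g)=0$ and all discrete Fourier coefficients of $f$ and $g$ are nonzero. For every $K\ge3$,
one such pair is
\[
f=1+I_{\{0\}},\qquad g=\tfrac32+\tfrac12\big(I_{\{1\}}-I_{\{2\}}\big).
\]
For a set $\calF\subset[L]$ and a small number $\kappa$, put
\begin{equation}\label{eq:example}
B_0^{(l)}(k,k')=
\begin{cases}
f(k+k'), & l\in\calF,\\
(g+\kappa\bar f)(k+k'), & l\notin\calF.
\end{cases}
\end{equation}
These matrices have the eigenvector $\one$, and their singular values are the moduli of the
Fourier coefficients. Hence they satisfy {\bf A2} and {\bf A3}, and also the conditions on the
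norm and the condition number in \cite{NP}.

Each group consists of two \emph{classes}, its layers inside and outside $\calF$. The vectors
$x_l$ coincide within a class. So self-representation holds, with $\ell_1$ norm one, whenever no
class has exactly one layer. If the $2M$ classes are nonempty and known, there remain $M!$ ways to
pair them into groups, and a guess is right with probability $1/M!$.

We begin with the algorithm of \cite{NP}. For fixed $K$ and $\ell_1$ norm one, its parameters are
required there to satisfy
\begin{equation}\label{eq:NPparam}
\lambda\le1/4,\qquad \lambda\sqrt{n\rho_n}\to\infty,\qquad T\to0,\qquad T\sqrt{n\rho_n}\to\infty.
\end{equation}
If a regression has several minimizers, we take the one of least Euclidean norm.

\begin{proposition}\label{prop:NP}
Let {\bf A4} and \eqref{eq:NPparam} hold, and let $L=o(T^2n\rho_n)$. In model \eqref{eq:example}
with $\calF=\{1,2\}$ and $\kappa=0$, the estimator of \cite{NP} satisfies
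\[
\PP(\text{self-representation holds and }\hat c\ne c)\ge(M-1)/M^2-o(1).
\]
\end{proposition}

This contradicts Theorem~2 of \cite{NP}, but not its Theorem~1. The gap is in Lemma~5 of
\cite{NP}. It relies on bounding the absolute value of a quadratic form from below by the smallest
singular value of its matrix, which is valid only for definite matrices.

The next theorem shows that no other way of processing $\Gamma$ can work at the scale of
\eqref{eq:NPparam}, and that Theorem~\ref{th:upper} is optimal. Define
\[
v_f^2=\frac{2\,\EE[f(1-\rho_nf)\,\bar g^2]}{\Var f\,\Var g},\qquad
v_g^2=\frac{2\,\EE[g(1-\rho_ng)\,\bar f^2]}{\Var f\,\Var g},\qquad
\delta_n^*=\frac{v_f+v_g}{\sqrt2}\,\tau_n.
\]

\begin{theorem}\label{th:lower}
Let {\bf A4} hold, let $f,g$ be an orthogonal pair, and let $|\calF|=\lfloor L/2\rfloor$. There is
a deterministic $\kappa=\kappa_n=O((n\rho_n)^{-1/2})$ such that the following hold in model
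\eqref{eq:example} for every fixed $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] In each group, the largest $|\Gamma_{ll'}|$ between its two classes is
$(2+o_P(1))\delta_n^*$. Single linkage succeeds with tolerance $(1-\epsilon)\delta_n^*$ with
probability tending to one.
\item[(b)] Any procedure succeeds with tolerance $(1+\epsilon)\delta_n^*$ with probability at most
$1/M!+o(1)$. This remains true if it knows all the matrices $B^{(l)}$, and if $\Gamma'$ is
restricted to Gram matrices of unit vectors.
\end{itemize}
\end{theorem}

Thus, for $K\ge3$ and constants in {\bf A1}--{\bf A3} that admit the example, the largest
tolerance attainable over the model is of order $\tau_n$. For $K=2$ it is of constant order,
because then $|x_l^Tx_{l'}|=1$ within a group.

Our last result shows that both the truncation and the noise are needed in
Theorem~\ref{th:upper}, even if all inner products are known exactly. Let
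\begin{equation}\label{eq:six}
K=6,\qquad f=1+I_{\{0,1,3\}},\qquad g=1+I_{\{3,5\}},\qquad \kappa=0.
\end{equation}
Here $f$ and $g$ are independent, since $\frac12\cdot\frac13=\frac16$. They form an orthogonal
pair, because neither $1+\zeta+\zeta^3$ nor $\zeta^3+\zeta^5$ vanishes when $\zeta^6=1$.

\begin{theorem}\label{th:raw}
Consider model \eqref{eq:example}, \eqref{eq:six} with $|\calF|\to\infty$ and $L-|\calF|\to\infty$.
\begin{itemize}
\item[(a)] Every function $\hat c$ of the overlap table satisfies
$\PP(\hat c=c)\le1/M!+C_M\sqrt{|\calF|\rho_n}+o(1)$, where $C_M$ depends only on $M$.
\item[(b)] Suppose instead that the communities are deterministic, and that each element of
$\ZZ_6^M$ is the label vector $(z_i^{(1)},\dots,z_i^{(M)})$ of exactly $n/6^M$ nodes. Then, for
any $\rho_n\le 1/4$, every function $\hat c$ of the overlap table and of the noiseless Gram matrix
$(\ip{\tP^{(l)}}{\tP^{(l')}})$ satisfies $\PP(\hat c=c)\le1/M!+o(1)$.
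\end{itemize}
In both cases, Algorithm~\ref{alg:SL} is strongly consistent under {\bf A4}.
\end{theorem}

Whenever $\rho_n\to0$ and $L\to\infty$, one can choose $\calF$ in part (a) with
$|\calF|\rho_n\to0$. Hence, in sparse networks, no number of layers makes a method based on edge
overlaps strongly consistent over the model.

\section{Discussion}
\label{sec:discussion}

Subspace clustering in the DIMPLE model has two regimes. If the centered block matrices are
definite on $\one^\perp$, then the inner products within a group are bounded away from zero, as
asserted in \cite{NP}. Without definiteness, the geometry of the vectors $x_l$ need not determine
the groups. The Gram matrix of the truncated layers still does, but in the worst case only at the
resolution $\tau_n$.

The lower bounds apply to two classes of procedures, not to the clustering problem itself. A
comparison of eigenspaces, as in \cite{PW}, separates the groups in all our examples with a margin
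of constant order. Our results are a reason to prefer it when the layers may be neither
assortative nor disassortative. We have not treated growing $K$ and $M$, block matrices with zero
entries, or an analogue of Theorem~\ref{th:raw}(a) for dense networks with random communities.

\appendix
\section{Proofs}
\label{sec:proofs}

Write $\rho=\rho_n$, $d=n\rho$ and $\eta=\sqrt{\log n/d}$. Then $\eta\to0$, $\tau_n\to0$ and
$d^2\tau_n=d\sqrt{\rho\log L}$. Throughout, $t$ is an arbitrarily large fixed number, $n$ is
large, and $C$ denotes constants that depend only on $t$ and the constants in {\bf A1}--{\bf A4}.

\subsection{Expansion of the Gram matrix}

Call $Z\in[0,1]^{n\times K}$ \emph{regular} if its rows sum to one and
$Z^TZ\succeq(n/4)\min_k\pi_k\,I_K$. Fractional rows are needed only for an interpolation. With
probability at least $1-e^{-n/C}$, the matrix $Z^{(m)}$ is regular and remains so when any one row
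is replaced by an arbitrary probability vector.

Fix a regular $Z$, and let $Q$ be the projection onto $\Range(HZ)$. Note that
$\one\in\Range(Z)$. Since $\|Z\beta\|_\infty\le\|\beta\|$,
\begin{equation}\label{eq:flat}
\|h\|_\infty\le Cn^{-1/2}\|h\|\quad\text{for }h\in\Range(Z),\qquad
\|QXQ\|_\infty\le C\|X\|/n\quad\text{for all }X.
\end{equation}
Let $P=\rho ZB_0Z^T$, where $B_0$ satisfies {\bf A2} and {\bf A3}. One has $HZ=HZH_K$. If
$\beta\perp\one$, then $HZ\beta=Z(\beta-a\one)$ for a scalar $a$, so that
$\|HZ\beta\|^2\ge n\|\beta\|^2/C$. Therefore $\tP=HPH$ has the same range as $Q$, and the moduli
of its $K-1$ nonzero eigenvalues lie in $[2c_0d,C_0d]$ for constants $c_0,C_0>0$.

Let $A$ be a layer with edge probabilities $P_{ij}$. Put $E=A-P$ and $N=A-\EE A$; these matrices
differ only on the diagonal. Theorem~5.2 of \cite{LR} states that if edges are independent,
$n\max P_{ij}\le\bar Cd$ and $d\ge\log n$, then $\|N\|\le C\sqrt d$ with probability at least
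$1-n^{-t}$. On this event
\begin{equation}\label{eq:basic}
\|E\|\le C\sqrt d,\qquad \|\hP-\tP\|_F\le C\sqrt d,\qquad \|y-x\|\le Cd^{-1/2},
\end{equation}
because $\hP-\tP$ has rank at most $2K$ and spectral norm at most $2\|E\|$.

Let $A'$ be either $A$ itself, or an independent layer with the same $Z$ and a block matrix
satisfying {\bf A2} and {\bf A3}. Define the remainder $R$ by
\begin{equation}\label{eq:R}
\ip\hP{\hP'}=\ip\tP{\tP'}+\ip N{\tP'}+\ip\tP{N'}+R,
\end{equation}
and let $b(Z)=\EE R$. The remainder can be much larger than $d^2\tau_n$, but it is nearly
deterministic. The idea of concentrating such a remainder around its mean is taken from the work
of Koltchinskii and Lounici \cite{KL} on Gaussian sample covariance matrices.

\begin{proposition}\label{prop:expansion}
(a) For regular $Z$, one has $|b(Z)|\le Cd^{3/2}$, and $|R-b(Z)|\le C\eta\,d^2\tau_n$ with
probability at least $1-CL^{-3}$.

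\noindent (b) If $Z$ is distributed as $Z^{(m)}$, then
$\Var b(Z)\le Cd^2\rho=C(d^2\tau_n)^2/\log L$.
\end{proposition}

Enumerate the independent edge variables of $A$ and $A'$ as $X_1,X_2,\dots$, with means $p_e$. For
a function $\Phi$ of these variables, let $D_e\Phi=\Phi|_{X_e=1}-\Phi|_{X_e=0}$. The following
lemma is proved in Section~\ref{sec:suppl}.

\begin{lemma}\label{lem:gradient}
Let $Z$ be regular. There is an event $\Omega$ with $\PP(\Omega)\ge1-n^{-t}$ on which
\begin{itemize}
\item[(i)] every unit eigenvector $u$ of $\hP$ with a nonzero eigenvalue satisfies
$\|u\|_\infty\le Cn^{-1/2}$ and $\|u-Qu\|\le Cd^{-1/2}$;
\item[(ii)] $|D_eR|\le C\eta\rho$ for all $e$.
\end{itemize}
In addition, $\EE|D_eR|\le C\rho d^{-1/2}$ for all $e$.
\end{lemma}

\noindent{\bf Proof of Proposition~\ref{prop:expansion}.}
(a) Always $|R|\le Cn^2$, and $|R|\le Cd^{3/2}$ when \eqref{eq:basic} holds for both layers. This
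gives the bound on $b(Z)$.

For concentration we use the method of typical bounded differences \cite{Wa}. Let $\mathcal G_e$
be generated by $X_1,\dots,X_e$. The Doob martingale of $R$ has increments $(X_e-p_e)h_e$, where
\[
h_e=\EE(D_eR\mid\mathcal G_{e-1}),\qquad
|h_e|\le C\eta\rho+Cn^2\,\PP(\Omega^c\mid\mathcal G_{e-1}).
\]
By Doob's maximal inequality, all these conditional probabilities are at most $n^{-4}$, except on
an event of probability at most $n^{4-t}$. Since $\eta\rho\ge1/n$, outside this event
$|h_e|\le C\eta\rho$ for all $e$. The variables $h_e$ are predictable, so we may stop the
martingale just before this bound first fails.

The stopped martingale has increments bounded by $a=C\eta\rho$ and predictable variance at most
$V=C\eta^2d^2\rho$. By Freedman's inequality \cite{Fr}, it deviates by more than $x$ with
probability at most $2\exp\{-x^2/(2V+2ax)\}$. Take $x=C\eta d\sqrt{\rho\log L}$, and take $t$ such
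that $n^{4-t}\le L^{-3}$.

(b) Let $Z_0$ and $Z_1$ be membership matrices that differ only in row $i$, and suppose that
$Z_s=(1-s)Z_0+sZ_1$ is regular for all $s\in[0,1]$. We have
$b(Z_s)=\EE_s\ip\hP{\hP'}-\ip{\tP_s}{\tP'_s}$. The first term is affine in each $p_e$, with
partial derivative $\EE_sD_e\ip\hP{\hP'}$. The derivative of $\ip{\tP_s}{\tP'_s}$ in $s$ is
$\ip{\dot P_s}{\tP_s'}+\ip{\tP_s}{\dot P_s'}$. Its off-diagonal terms are exactly those
contributed by the linear part of \eqref{eq:R}. Its only nonzero diagonal terms are at $(i,i)$,
and they are $O(\rho^2)$. Hence
\[
\frac{\partial}{\partial s}\,b(Z_s)=\sum_e\dot p_e\,\EE_sD_eR+O(\rho^2).
\]
At most $2n$ of the derivatives $\dot p_e$ are nonzero, and each is $O(\rho)$. By
Lemma~\ref{lem:gradient}, $|b(Z_1)-b(Z_0)|\le Cn\rho^2d^{-1/2}=Cd^{3/2}/n$. The Efron--Stein
inequality for the $n$ independent rows now gives
$\Var b(Z)\le Cd^3/n+Cn^5e^{-n/C}\le Cd^2\rho$. \qed

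\subsection{Proof of Theorem~\ref{th:upper}}

Part (a) uses the following lemma, also proved in Section~\ref{sec:suppl}.

\begin{lemma}\label{lem:cross}
Given $c$ and regular membership matrices $Z^{(m)}$, with probability tending to one,
\[
\max_{c(l)\ne c(l')}|\Gamma_{ll'}|\le C\max_{m\ne m'}\|Q_mQ_{m'}\|^2+C/n.
\]
\end{lemma}

The nodes are exchangeable, $Q_m\one=0$ and ${\rm Tr}\,Q_m\le K-1$. Hence $\EE Q_m=aH$ with
$0\le a\le(K-1)/(n-1)$. By independence, $\EE\|Q_mQ_{m'}\|_F^2\le(K-1)^2/(n-1)$ for $m\ne m'$.
Since $n\tau_n\to\infty$, part (a) follows.

For part (b) we use Kolmogorov's exponential bounds \cite[Theorem~5.2.2]{St}. If $S$ has variance
one and is a sum of independent centered variables bounded in modulus by $a$, then
\begin{equation}\label{eq:Kol}
\log\PP(\pm S\ge x)=-(1+o(1))\,x^2/2\qquad\text{as }x\to\infty,\ ax\to0.
\end{equation}
Condition on the labels. We may assume that all $Z^{(m)}$ are regular and that each group has at
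least $L/C$ layers. For $l,l'$ in one group, let
\[
\xi_{ll'}=\ip{\tP^{(l)}}{N^{(l')}}=2\sum_{i<j}\tP^{(l)}_{ij}N^{(l')}_{ij}.
\]
The summands are $O(\rho)$. Also, $\|\tP^{(l)}\|_F^2$ is of order $d^2$, and the diagonal
contributes only $O(d^2/n)$ to it. By {\bf A2}, $\Var\xi_{ll'}$ is therefore of order $d^2\rho$.
So \eqref{eq:Kol} applies to the standardized $\xi_{ll'}$ for $x$ of order $\sqrt{\log L}$, since
then $ax=O(\tau_n)$.

Fix a group. Its vectors $x_l$ lie on a unit sphere of dimension less than $K^2$, which can be
covered by $C$ sets of diameter $1/2$. Hence the group contains a set $J$ of at least $L/C$ layers
with $x_l^Tx_{l'}\ge7/8$ for $l,l'\in J$. By \eqref{eq:basic}, with probability tending to one,
$\Gamma_{ll'}\ge1/2$ for all $l,l'\in J$.

Now let $l\notin J$ be in the same group. By Proposition~\ref{prop:expansion}(a) and a union
bound, with probability tending to one, simultaneously for all such $l$ and all $l'\in J$,
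\begin{equation}\label{eq:oneside}
\ip{\hP^{(l)}}{\hP^{(l')}}=a_{ll'}+\xi_{ll'}+O(\eta\,d^2\tau_n),
\end{equation}
where $a_{ll'}$ depends only on the labels and on $A^{(l)}$. Given $A^{(l)}$, the variables
$\xi_{ll'}$, $l'\in J$, are independent. By \eqref{eq:Kol} with $x=\sqrt{\log L}$, each of them
has the sign of $a_{ll'}$ and modulus at least $d^2\tau_n/C$ with probability at least $L^{-2/3}$.
(If $a_{ll'}=0$, take the positive sign.) The probability that for some $l$ this happens for no
$l'\in J$ is at most $L\exp(-L^{1/3}/C)\to0$.

Since $\eta\to0$ and $\|\hP^{(l)}\|_F\le Cd$, formula \eqref{eq:oneside} shows that every such $l$
has some $l'\in J$ with $|\Gamma_{ll'}|\ge c_1\tau_n$. This proves (b).

Finally, let $\|\Gamma'-\Gamma\|_\infty\le c_1\tau_n/3$. By (a) and (b), the components of the
graph with edges $|\Gamma'_{ll'}|\ge c_1\tau_n/2$ are the groups, so single linkage returns them.
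The communities entered the proof only through regularity and the bound on $\|Q_mQ_{m'}\|$, which
gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

{\it Step 1: the noiseless inner products.} Consider a group whose community proportions are
$1/K+\Delta_k$, so that $\EE\|\Delta\|^2\le1/n$. Take two layers with block matrices
$\rho f_1(k+k')$ and $\rho f_2(k+k')$, and let $S_a$ have entries $\bar f_a(z_i+z_j)$. Then
\[
\ip\tP{\tP'}=\rho^2\big[\ip{S_1}{S_2}-2n^{-1}(S_1\one)^T(S_2\one)
+n^{-2}(\one^TS_1\one)(\one^TS_2\one)\big].
\]
The empirical law of $z_i+z_j$ over all $n^2$ ordered pairs is $1/K+\Delta*\Delta$, where $*$ is
convolution on $\ZZ_K$. Also, $\|S_a\one\|_\infty\le Cn\|\Delta\|$. Therefore
\begin{equation}\label{eq:pop}
\ip\tP{\tP'}=d^2\big[\Cov(f_1,f_2)+O(\|\Delta\|^2)\big].
\end{equation}
The absence of a term linear in $\Delta$ is the reason for the cyclic form of \eqref{eq:example}.

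\smallskip
{\it Step 2: the choice of $\kappa$.} Let $\psi(\kappa)$ be the expectation, over both communities
and edges, of $\ip\hP{\hP'}$ for two layers from the two classes of one group. It is a polynomial
in $\kappa$. By \eqref{eq:pop} and Proposition~\ref{prop:expansion}(a),
$\psi(\kappa)=d^2[\kappa\Var f+O(d^{-1/2})]$ uniformly for small $|\kappa|$. Hence $\psi$ has a
zero $\kappa_n=O(d^{-1/2})$, which we use from now on.

\smallskip
{\it Step 3: the entries of $\Gamma$.} There are five kinds of pairs $(l,l')$ within a group: the
pairs with $l=l'$ in either class, the pairs with $l\ne l'$ inside either class, and the pairs
between the classes. Given the communities, $\ip\tP{\tP'}+b(Z)$ depends only on the group and the
kind. By \eqref{eq:pop} and Proposition~\ref{prop:expansion}(b), it is within $o_P(d^2\tau_n)$ of
its mean $\mu$. Thus, uniformly over the pairs within groups,
\begin{equation}\label{eq:five}
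F_{ll'}:=\ip{\hP^{(l)}}{\hP^{(l')}}=\mu+\xi_{ll'}+\xi_{l'l}+o_P(d^2\tau_n).
\end{equation}
Here $\mu$ is deterministic and depends only on the kind, and $\mu=0$ between the classes. By
\eqref{eq:Kol}, $\max|\xi_{ll'}|=O_P(d^2\tau_n)$.

Suppose that $l\ne l'$ lie in one class inside $\calF$. Then $\xi_{l'l}=\xi_{ll}$. Let $\mu_0$ and
$\mu_1$ be the means of $F_{ll}$ and $F_{ll'}$. Both are $(1+o(1))d^2\Var f$, and $\mu_1\le\mu_0$
by the Cauchy--Schwarz inequality. So $\alpha_f=\mu_1/\mu_0$ is at most one and tends to one.
Expanding the ratio and using \eqref{eq:five}, we obtain
\begin{equation}\label{eq:same}
\Gamma_{ll'}=\frac{F_{ll'}}{\sqrt{F_{ll}F_{l'l'}}}
=\alpha_f+(1-\alpha_f)\frac{\xi_{ll}+\xi_{l'l'}}{\mu_0}+o_P(\tau_n)=\alpha_f+o_P(\tau_n).
\end{equation}
The same holds outside $\calF$ with a constant $\alpha_g$.

Next, let $S_l$ be the standardized version, given the labels, of $\xi_{l'l}$, where $l'$ is in
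the other class of the group of $l$. It does not depend on the choice of $l'$. For $l\in\calF$,
the conditional variance of $\xi_{l'l}$ is
\[
4\sum_{i<j}P^{(l)}_{ij}(1-P^{(l)}_{ij})(\tP^{(l')}_{ij})^2
=(2+o_P(1))\,n^2\rho^3\,\EE[f(1-\rho f)\bar g^2],
\]
and symmetrically for $l\notin\calF$.

Given the labels, the $S_l$ are independent. Apply to each of them the randomized quantile
transformation to the standard normal law (setting $S_l=0$ on the negligible event where it is
undefined). This gives i.i.d.\ standard normal variables $\gamma_l$ that are independent of all
labels. For fixed $0<a<a'$ and large $n$, \eqref{eq:Kol} and the monotonicity of the
transformation show that $\pm S_l\ge a'\sqrt{\log L}$ implies $\pm\gamma_l\ge a\sqrt{\log L}$, and
likewise with $S_l$ and $\gamma_l$ exchanged. Let $a,a'$ run over a fine grid in $(0,3]$. Since
$\max_l|\gamma_l|\le2\sqrt{\log L}$ with probability tending to one, we get
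$\max_l|S_l-\gamma_l|=o_P(\sqrt{\log L})$.

Put $\chi_l=v_f\gamma_l/(n\sqrt\rho)$ for $l\in\calF$, and $\chi_l=v_g\gamma_l/(n\sqrt\rho)$
otherwise. Then \eqref{eq:five} yields, uniformly over $l,l'$ in the two classes of one group,
\begin{equation}\label{eq:between}
\Gamma_{ll'}=\chi_l+\chi_{l'}+o_P(\tau_n).
\end{equation}

\smallskip
{\it Step 4: part (a).} Each class has a number of layers of order $L$. So the maxima of
$\gamma_l$ and of $|\gamma_l|$ over each class are $(1+o_P(1))\sqrt{2\log L}$. Together with
\eqref{eq:between}, this proves the first claim. Now let
$\|\Gamma'-\Gamma\|_\infty\le(1-\epsilon)\delta_n^*$. By the first claim, \eqref{eq:same} and
Theorem~\ref{th:upper}(a), the components of the graph with edges $|\Gamma'_{ll'}|\ge\delta_n^*$
are the groups.

\smallskip
{\it Step 5: part (b).} Take orthonormal vectors $e_l$, $e_{f,m}$ and $e_{g,m}$, where $l\in[L]$
and $m\in[M]$. For $l\in\calF$, set
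\[
w_l=\sqrt{\alpha_f}\,e_{f,c(l)}+\sqrt{1-\alpha_f}\,e_l+\frac{\chi_l}2\sum_{m=1}^Me_{g,m},
\]
and exchange $f$ and $g$ for $l\notin\calF$. Let $\Gamma'$ be the Gram matrix of the vectors
$w_l/\|w_l\|$. Up to uniform errors $o_P(\tau_n)$, its off-diagonal entries are
\begin{itemize}
\item $\alpha_f$ or $\alpha_g$, if $l$ and $l'$ are in one class;
\item zero, if they are in different classes, both inside or both outside $\calF$;
\item $(\chi_l+\chi_{l'})/2$, if $l\in\calF$ and $l'\notin\calF$, whether or not $c(l)=c(l')$.
\end{itemize}
Comparison with \eqref{eq:same}, \eqref{eq:between} and Theorem~\ref{th:upper}(a) gives
$\|\Gamma'-\Gamma\|_\infty\le(1+o_P(1))\delta_n^*$.

The matrix $\Gamma'$ is a function of $(\gamma_l)$ and of the unlabeled partitions that $c$
induces on $\calF$ and on its complement. Given these, and provided that no class is empty, the
$M!$ pairings of the classes are equally likely. Hence $\PP(\hat c(\Gamma')=c)\le1/M!+o(1)$ for
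every $\hat c$. \qed

\subsection{Proof of Theorem~\ref{th:raw}}

For a permutation $\sigma$ of $[M]$, let $c^\sigma$ equal $\sigma\circ c$ on $\calF$ and $c$
elsewhere. The $M!$ functions $c^\sigma$ are equally likely. They define distinct partitions
unless a class is empty, which has probability $o(1)$. So if the law of the data is the same under
all $c^\sigma$, then $\PP(\hat c=c)\le1/M!+o(1)$.

Assign to each pair $i<j$ the type $(a,b)\in\{1,2\}^M\times\{1,2\}^M$, where
\[
a_m=f(z_i^{(m)}+z_j^{(m)}),\qquad b_m=g(z_i^{(m)}+z_j^{(m)}).
\]
Its edge probability is $\rho a_{c(l)}$ for $l\in\calF$, and $\rho b_{c(l)}$ otherwise. Replacing
$c$ by $c^\sigma$ has the same effect as permuting the coordinates of $a$. Let $n_{ab}$ be the
number of pairs of type $(a,b)$.

(a) Since $f$ and $g$ are independent, so are all $2M$ coordinates of the type of a given pair.
Hence $\nu_{ab}=\EE n_{ab}$ is invariant under permutations of the coordinates of $a$. The types
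of two distinct pairs are independent, even if the pairs share a node. So
$\EE|n_{ab}-\nu_{ab}|\le\sqrt{\nu_{ab}}$.

Let $X_{ab}$ count the pairs of type $(a,b)$ that carry an edge in some layer of $\calF$. Given
the labels, these counts are independent ${\rm Binomial}(n_{ab},q_a)$ variables, with
$q_a\le\min(1,2|\calF|\rho)$. The overlap table can be simulated from $c$, $(X_{ab})$ and the
totals $n_b=\sum_an_{ab}$, as follows. Give each of the $X_{ab}$ pairs a pattern on $\calF$, drawn
from the law for $a$ conditioned to be nonzero. Give the zero pattern on $\calF$ to the remaining
$(n_b-\sum_aX_{ab})_+$ pairs. Then draw all patterns outside $\calF$ according to $b$.

In this simulation, replace the $X_{ab}$ by independent ${\rm Poisson}(\nu_{ab}q_a)$ variables,
independent of the communities. The total variation distance between ${\rm Binomial}(k,q)$ and
${\rm Poisson}(kq)$ is at most $q$ \cite{BH}. By Pinsker's inequality, the distance between
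${\rm Poisson}(s)$ and ${\rm Poisson}(s')$ is at most $|s-s'|/\sqrt{s'}$. So the law of the table
changes by at most
\[
\sum_{a,b}\Big(q_a+\sqrt{q_a/\nu_{ab}}\ \EE|n_{ab}-\nu_{ab}|\Big)\le C_M\sqrt{|\calF|\rho}.
\]
By the invariance of $\nu_{ab}$, the new law is the same under all $c^\sigma$. This proves (a).

(b) Under the uniform law on all $n^2$ ordered pairs, the $2M$ coordinates of the type are
independent, and those of $a$ are identically distributed. Under the uniform law on the $n$
diagonal pairs, the coordinates of $a$ are again i.i.d., while $b$ is constant because $g=1$ on
even residues. Subtracting, we see that $n_{ab}$ itself is invariant under permutations of the
coordinates of $a$. Hence the overlap table has the same law under all $c^\sigma$.

Further, $Q_mQ_{m'}=0$ for $m\ne m'$, and $\Delta=0$ in \eqref{eq:pop}. So the entries of the
noiseless Gram matrix are $d^2\Var f$ or $d^2\Var g$ within a class, and zero otherwise. This
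matrix is also the same for all $c^\sigma$, which proves (b). The last assertion follows from
Theorem~\ref{th:upper}. \qed

\subsection{Proof of Proposition~\ref{prop:NP}}

Condition on the event $c(1)=c(2)$, which has probability $1/M$. With probability tending to one,
there are $M+1$ nonempty classes and each has at least two layers, so self-representation holds.
Let $\omega$ be the largest $|\Gamma_{ll'}|$ between different classes. By \eqref{eq:basic},
\eqref{eq:pop} and Theorem~\ref{th:upper}(a), $\omega=O_P(d^{-1/2})$. Thus $3\omega<\lambda$ and
$\sqrt{2L}\,\omega<T$ with probability tending to one.

Restrict the regression for $y_l$ to the class of $l$, and let $w$ be a minimizer. Putting weight
one on another layer of that class gives an objective value of at most $C/d+2\lambda$. This is
less than both $4\lambda$ and $1$, the value at zero. So $w\ne0$ and $\|w\|_1\le2$. For $l'$
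outside the class,
\[
|y_{l'}^T(y_l-Yw)|\le3\omega<\lambda.
\]
By the optimality conditions, $w$ solves the full problem. All solutions have the same residual,
so the strict inequality forces all of them to be supported in the class.

Therefore $\{1,2\}$ is a component, there are more than $M$ components, and the other components
are determined by $y_3,\dots,y_L$. In \eqref{eq:G}, the row of $\{1,2\}$ has a one on the diagonal
and, since $\sqrt{2L}\,\omega<T$, zeros elsewhere. So, with probability tending to one, the output
agrees with a function of $y_3,\dots,y_L$ and of any internal randomness of the algorithm. The
common label of layers 1 and 2 is uniform on $[M]$ and independent of $(c(l),y_l)_{l\ge3}$. Hence
the conditional probability of $\hat c=c$ is at most $1/M+o(1)$. \qed

\subsection{Proofs of supplementary statements}
\label{sec:suppl}

We first need an entrywise estimate. Its proof is a leave-one-out argument in the manner of
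\cite{AFWZ}.

\begin{lemma}\label{lem:resolvent}
Let $Z$ be regular, and let $w\in\RR^n$ be fixed with $\|w\|_\infty\le n^{-1/2}$. Put
\[
r_i(w)=\sqrt n\sup_{z\in\mathbb C,\ |z|\ge c_0d}\big|\big((I-E/z)^{-1}w-w\big)_i\big|.
\]
There is an event $\Omega_w$ of probability at least $1-n^{-t}$ on which \eqref{eq:basic} holds
and $\max_ir_i(w)\le C\eta$. Moreover, $\EE[r_i(w);\Omega_w]\le Cd^{-1/2}$ for each $i$.
\end{lemma}

\noindent{\bf Proof of Lemma~\ref{lem:resolvent}.}
Fix $\zeta$ with $|\zeta|=c_0d/2$. On the event \eqref{eq:basic}, let $v=(I-E/\zeta)^{-1}w$. Let
$E^{(i)}$ be $E$ without row and column $i$, and let $a$ be column $i$ of $E$ without its $i$-th
entry. Put $u=(I-E^{(i)}/\zeta)^{-1}w_{-i}$ if $\|E^{(i)}\|\le|\zeta|/2$, and $u=0$ otherwise.
Then $u$ is independent of $a$, and $\|u\|\le2$. The equations for $v$ read
\[
v_{-i}=u+\zeta^{-1}v_i\,(I-E^{(i)}/\zeta)^{-1}a,\qquad
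v_i=w_i+\zeta^{-1}(E_{ii}v_i+a^Tv_{-i}).
\]
Since $\|a\|\le C\sqrt d$, they imply
\begin{equation}\label{eq:loo}
\|u\|_\infty\le2\|v\|_\infty,\qquad |v_i-w_i|\le C\big(|a^Tu|+|v_i|\big)/d.
\end{equation}
Given $u$, Bernstein's inequality yields $|a^Tu|\le C\sqrt{d\log n}\,\|u\|_\infty$ with
probability at least $1-n^{-t-3}$. Let $\Omega_w$ be the event that this holds for all $i$ and for
$n$ equally spaced points $\zeta$ of the circle, and that \eqref{eq:basic} holds with the constant
for $t+1$.

On $\Omega_w$, at each of these points, \eqref{eq:loo} gives
$\|v-w\|_\infty\le C\eta\|v\|_\infty$. Hence $\|v\|_\infty\le2n^{-1/2}$ and
$\sqrt n\,|v_i-w_i|\le C\eta$. Since $\EE|a^Tu|^2\le C\rho$, formula \eqref{eq:loo} also gives
$\EE[\sqrt n\,|v_i-w_i|;\Omega_w]\le Cd^{-1/2}$.

It remains to pass to the supremum. The function $v_i-w_i$ is a power series in $1/\zeta$ with no
constant term. By Cauchy's formula for its coefficients, $r_i(w)$ is at most the mean of
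$\sqrt n\,|v_i-w_i|$ over the circle. The derivative of $v$ with respect to $\arg\zeta$ has norm
at most $Cd^{-1/2}$. So this mean differs from the average over the $n$ points by at most
$C(nd)^{-1/2}$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:gradient}.}
{\it Eigenvectors.} Apply Lemma~\ref{lem:resolvent} to $E$ and to $E'$, with $w$ running over the
columns of $n^{-1/2}Z$. Let $r_i$ be $d^{-1/2}$ plus the sum of the resulting quantities $r_i(w)$.
By regularity, for all $|z|\ge c_0d$ and all $h\in\Range(Z)$, real or complex, with $\|h\|\le C$,
\begin{equation}\label{eq:entry}
\big((I-E/z)^{-1}h\big)_i=h_i+O(r_in^{-1/2}).
\end{equation}
Let $u$ be a unit eigenvector of $\hP$ with eigenvalue $\theta\ne0$. Then $|\theta|\ge c_0d$,
$u\perp\one$ and $\theta u=HAu$. Hence
\[
h:=u-Eu/\theta=\big(\tP u-n^{-1}\one\one^TEu\big)/\theta\in\Range(Z).
\]
The vector $Qu$ is the projection of $u$ onto $\Range(Z)$. So both $\|u-Qu\|$ and $\|h-Qu\|$ are
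at most $\|u-h\|\le Cd^{-1/2}$. Since $u=(I-E/\theta)^{-1}h$, formulas \eqref{eq:entry} and
\eqref{eq:flat} give
\begin{equation}\label{eq:eigvec}
u_i=(Qu)_i+O(r_in^{-1/2}).
\end{equation}
This proves (i), and the same holds for $\hP'$.

If $A'$ is independent of $A$, condition on $A'$ and apply Lemma~\ref{lem:resolvent} to $E$ once
more. This time $w$ runs over the vectors $u'/C$, where the $u'$ are $K-1$ orthonormal
eigenvectors of $\hP'$ with nonzero eigenvalues. (Use $w=0$ if (i) fails for $A'$.) Do the same
with the layers exchanged, and add all the new quantities $r_i(w)$ to $r_i$. Then
\eqref{eq:entry} also holds for $h=u'$. Let $\Omega$ be the intersection of all the events used,
each taken with $t+1$ in place of $t$. We have
\begin{equation}\label{eq:ri}
\max_ir_i\le C\eta\ \text{ on }\Omega,\qquad \EE[r_i;\Omega]\le Cd^{-1/2}.
\end{equation}

{\it Changing one edge.} By symmetry, let $X_e=A_{ij}$. Let $D$ have ones at $(i,j)$ and $(j,i)$
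and zeros elsewhere, and put $A_s=A+sD$ and $E_s=E+sD$ for $|s|\le1$. On $\Omega$, for the vectors
$h$ above,
\[
\|(I-E_s/z)^{-1}h-(I-E/z)^{-1}h\|\le Cd^{-1}\|D(I-E/z)^{-1}h\|\le Cd^{-1}n^{-1/2}.
\]
So \eqref{eq:basic}, \eqref{eq:entry} and \eqref{eq:eigvec} remain valid for $A_s$ and its
truncation $\hP_s$.

Let $\mathcal C$ consist of the two circles with diameters $\pm[c_0d,(C_0+c_0)d]$. For
$z\in\mathcal C$, put $G=(z-HA_sH)^{-1}$ and $G_0=(z-\tP)^{-1}$. Then $\|G\|\le C/d$,
$\|G_0\|\le C/d$ and $\|G-G_0\|\le Cd^{-3/2}$. Also
$\hP_s=(2\pi{\rm i})^{-1}\oint_{\mathcal C}zG\,{\rm d}z$.

Suppose first that $A'$ is independent of $A$. Since $G$ commutes with $H$ and $H\hP'=\hP'$,
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial s}\ip{\hP_s}{\hP'}
=\frac{2}{2\pi{\rm i}}\oint_{\mathcal C}z\,(G\hP'G)_{ij}\,{\rm d}z.
\end{equation}
Let $u'$ be one of the chosen eigenvectors, $v=Gu'$ and $v_0=G_0u'$. Then $v\perp\one$ and
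\[
zv=(I-E_s/z)^{-1}(u'+h),\qquad h=\tP v-n^{-1}\one\one^TE_sv,\qquad zv_0=u'+\tP v_0.
\]
Both $h$ and $\tP v_0$ lie in $\Range(Z)$, with $\|h\|\le C$ and $\|h-\tP v_0\|\le Cd^{-1/2}$. By
\eqref{eq:entry} and \eqref{eq:flat}, $z(v-v_0)_k=O(r_kn^{-1/2})$ for every $k$. Moreover,
$v_0=G_0Qu'+(u'-Qu')/z$. Together with \eqref{eq:eigvec}, this gives
\[
(Gu')_k=(G_0Qu')_k+O(r_kd^{-1}n^{-1/2}),\qquad |(G_0Qu')_k|\le Cd^{-1}n^{-1/2}.
\]
Summing over the eigenvectors, whose eigenvalues are $O(d)$, we obtain
\[
(G\hP'G)_{ij}=(G_0Q\hP'QG_0)_{ij}+O\big((r_i+r_j)/(nd)\big).
\]
For $\theta,\theta'$ inside $\mathcal C$, the integral of $z/[(z-\theta)(z-\theta')]$ over
$\mathcal C$ is $2\pi{\rm i}$. Hence \eqref{eq:deriv} equals
$2(Q\hP'Q)_{ij}+O(\rho(r_i+r_j))$. By \eqref{eq:flat} and \eqref{eq:basic}, this is
$2\tP'_{ij}+O(\rho(r_i+r_j))$.

If $A'=A$, we differentiate
$\|\hP_s\|_F^2=(2\pi{\rm i})^{-1}\oint_{\mathcal C}z^2\,{\rm Tr}\,G\,{\rm d}z$ instead. The
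derivative is $4(\hP_s)_{ij}$. By \eqref{eq:eigvec}, \eqref{eq:flat} and \eqref{eq:basic}, it
equals $4\tP_{ij}+O(\rho(r_i+r_j))$.

In both cases, the main term is the derivative of the linear part of \eqref{eq:R}. Integrating in
$s$ gives $|D_eR|\le C\rho(r_i+r_j)$ on $\Omega$. Now \eqref{eq:ri} yields (ii). It also yields
the bound on $\EE|D_eR|$, because $|D_eR|\le Cn^2$ everywhere and we may take $t\ge3$. \qed

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:cross}.}
Let $c(l)=m\ne m'=c(l')$. Then $|\Gamma_{ll'}|\le C\max(u^Tu')^2$, where $u$ and $u'$ run over
orthonormal eigenvectors of $\hP^{(l)}$ and $\hP^{(l')}$ with nonzero eigenvalues. Put
$p=u-Q_mu$ and $p'=u'-Q_{m'}u'$. Then
\begin{equation}\label{eq:split}
|u^Tu'|\le|p^Tu'|+\|Q_mp'\|+\|Q_mQ_{m'}\|.
\end{equation}
The vector $p$ sums to zero over each community of group $m$, and $\|p\|\le Cd^{-1/2}$ by
Lemma~\ref{lem:gradient}(i).

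The law of $A^{(l)}$ is invariant under permutations of the nodes within these communities. So we
may generate $A^{(l)}$, together with its eigenvectors, by applying a uniformly random such
permutation $\sigma$ to an independent copy. Condition on that copy, and let $p^0$ be its version
of $p$. For a fixed vector $w$, we then have $p^Tw=\sum_ip^0_iw_{\sigma(i)}$, which has mean zero.

We bound this sum by Maurey's martingale argument \cite{Ma}. Reveal the values $\sigma(i)$ in
decreasing order of $|p_i^0|$. A change of $\sigma(i)$ can be compensated by one transposition
with a later index. So the martingale increment at $i$ is at most $4|p_i^0|\,\|w\|_\infty$. If
$\|w\|_\infty\le Cn^{-1/2}$, Azuma's inequality gives, with probability at least $1-n^{-t}$,
\[
|p^Tw|\le C\sqrt{\log n}\,\|p\|\,\|w\|_\infty\le C\eta n^{-1/2}.
\]
Apply this with $w=u'$, conditionally on $A^{(l')}$. Apply it also to $p'$, with $w$ running over
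an orthonormal basis of the range of $Q_m$. These choices of $w$ are allowed by
Lemma~\ref{lem:gradient}(i) and \eqref{eq:flat}. The first two terms in \eqref{eq:split} are
therefore at most $C\eta n^{-1/2}$. A union bound over the pairs of layers, with $t>2C_L$,
finishes the proof. \qed

\end{document}
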